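\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Removing the extra level of the visibility transformation\\ takes $3d/2$ channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The visibility transformation turns products of the position and the signature of a $d$-dimensional path into linear signature features, at the cost of one extra channel and one extra truncation level. We show, for $d\ge10$ and features of order $p\ge3$, that a local transformation can dispense with the extra level if and only if it has at least $3d/2$ channels. Local transformations include every smooth pointwise augmentation, with an arbitrary prefix and suffix depending on the endpoints. The optimal level then stays at $p$ up to about $d^2/2$ channels. It equals $\lfloor(2p+1)/3\rfloor$ from about $5d^2/2$ to about $d^3/3$ channels, and $\lceil p/2\rceil$ thereafter.
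\end{abstract}

\section{Introduction}\label{sec:intro}

The size of a signature feature set is governed by the number of channels of the path and by the truncation level. Each additional level multiplies the size by roughly the number of channels. When high-dimensional data are transformed before the signature is taken, it therefore matters whether the transformation costs a level.

The signature does not see where a path starts. Two standard remedies are the basepoint augmentation \cite{KL} and the invisibility-reset transformation \cite{Yang}; they are compared in \cite{MFKL}. Wu, Ni, Lyons and Hudson \cite{WNLH} developed the second into the \emph{visibility transformation}. They proved that signature terms and monomials in the position of order $p$ both appear at level $p+1$ of the transformed path, and they pointed out the resulting growth in cost \cite[Theorem 5 and Remark 2]{WNLH}. Other transformations are meant to save levels. Bonnier et al.\ \cite{DST} learn an augmentation in order to move high-order information into low levels. Colmenarejo and Prei{\ss} \cite{CP} express level $k$ of the image of a path under a polynomial map of degree $n$ through the first $nk$ levels of the path. Aune and Harang \cite{AH} exchange levels for channels by weighting increments with polynomials in time. These works analyse particular constructions. We know of no earlier lower bound on the level, beyond counting dimensions, that applies to all smooth augmentations.

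In this paper we optimise over all \emph{local} transformations, which integrate a smooth one-form along the path and attach a prefix and a suffix determined by its endpoints. The extra level can be removed with $\lceil3d/2\rceil$ channels, by storing half of the position before the path and half after it (see Theorem \ref{thm:twosided}). With fewer channels no local transformation improves on the level of the visibility transformation (see Theorem \ref{thm:lower}). Counting dimensions cannot show this, since for large $p$ the signature of a $(d+1)$-dimensional path has far more terms than are needed. Our proof tests the transformation on products of infinitesimal loops. It uses the classical relation between holonomy and curvature \cite{AS}, in the free Lie algebra form studied by Kapranov \cite{Kap}. The same method, together with Chen's elimination of exact forms from iterated integrals \cite{Chen}, gives the exact optimal level in two further ranges of channel numbers (see Corollary \ref{cor:main}).

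Section \ref{sec:pre} fixes the notation and defines the features and the transformations. Section \ref{sec:level} states the results, and Section \ref{sec:app} draws consequences for common pipelines. Section \ref{sec:con} lists the cases left open. The proofs are collected in the Appendix.

\section{Preliminaries in signatures and transformations}\label{sec:pre}

Let $V=\R^d$ with $d\ge2$, and let $W=\R^m$. Paths are continuous, piecewise $C^1$ and parametrised on $[0,1]$. For a word $K=(k_1,\dots,k_n)$ of length $|K|=n$ put
\[
S(X)^K=\int_{0<t_1<\dots<t_n<1}\dd X^{k_1}_{t_1}\cdots\dd X^{k_n}_{t_n}.
\]
The \emph{signature} is the tensor series $S(X)=\sum_KS(X)^Ke_{k_1}\cdots e_{k_n}$, with constant term $1$. We write $T(V)$ for the tensor algebra, which has no zero divisors, and $T^{\le n}(V)$ for its truncation at level $n$. The straight segment $\langle v\rangle$ with increment $v$ has signature $\exp(v)$. In a concatenation $X*Y$ the second path is translated to start where the first ends.

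We use two standard identities \cite{FV,Reu}. \emph{Chen's identity} is $S(X*Y)=S(X)S(Y)$. The \emph{shuffle identity} says that $S(X)^JS(X)^K$ is the sum of $S(X)^I$ over all interleavings $I$ of $J$ and $K$. We write $L_n(V)\subset V^{\otimes n}$ for the span of the Lie brackets of $n$ vectors, and
\[
\ell_2=\dim L_2(V)=\frac{d(d-1)}2,\qquad \ell_3=\dim L_3(V)=\frac{d^3-d}3 .
\]

\subsection{Positions and signatures as features}

\begin{definition}
The space $\F_p$ of \emph{features of order at most $p$} is spanned by the functions
\[
X\mapsto f(X_0)\,S(X)^K,\qquad f\text{ a polynomial},\quad \deg f+|K|\le p,
\]
on paths in $V$. Its subspace of polynomials in $X_0$ is denoted by $\Pi_p$. If $\Gamma$ maps paths in $V$ to paths in $W$, then $\E_N(\Gamma)$ is the span of the functions $X\mapsto S(\Gamma(X))^J$ with $|J|\le N$.
\end{definition}

Thus $\F_p\subset\E_N(\Gamma)$ means that a linear model on the transformed signature, truncated at level $N$, can represent every feature of order at most $p$.

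\subsection{Local transformations}

\begin{definition}
A \emph{local transformation with $m$ channels} is a map
\[
\Gamma(X)=g(X_0,X_1)*X^\omega*h(X_0,X_1),\qquad X^\omega_t=\int_0^t\omega_{X_s}(\dd X_s).
\]
Here $\omega_z:V\to W$ is a linear map depending smoothly on $z\in V$. The \emph{prefix} $g(x,y)$ and the \emph{suffix} $h(x,y)$ are paths in $W$ depending arbitrarily on $x,y\in V$. The \emph{optimal level} $N_d(m,p)$ is the infimum of the $N$ for which some such $\Gamma$ satisfies $\F_p\subset\E_N(\Gamma)$.
\end{definition}

The choice $\omega=\dd\Phi$ gives the pointwise augmentation $\Phi(X)$. Forms that are not exact give channels such as running signed areas. Since constant channels can be added, $N_d(m,p)$ is non-increasing in $m$.

The $\mathbf I$-visibility transformation of \cite{WNLH} is the local transformation $\gamma_{\mathbf I}(X)=\langle X_0\rangle*\langle e_{d+1}\rangle*X$. For words $J,K$ in the letters $1,\dots,d$, Chen's identity gives, as in \cite[Theorems 4 and 5]{WNLH},
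\begin{equation}\label{eq:vis}
S(\gamma_{\mathbf I}(X))^{(J,\,d+1,\,K)}=\frac1{|J|!}\Big(\prod_{j\in J}X_0^j\Big)S(X)^K .
\end{equation}
Hence $N_d(d+1,p)\le p+1$.

\begin{rmk}
Both linearity and locality are needed for the question to have content. A nonlinear function of the visibility signature at level $p\ge2$ already recovers all of $\F_p$. An unrestricted transformation could compute every feature first and then write the values into the log-signature of a new path, which only requires $\dim L_N(W)\ge\dim\F_p$.
\end{rmk}

\section{The optimal truncation level}\label{sec:level}

\subsection{The two-sided visibility transformation}

In \eqref{eq:vis} one level is spent on the letter that separates position from signature. No separator is needed if the position is written in channels of its own, and each such channel can be used twice, once at either end of the path.

Let $r=\lceil d/2\rceil$ and $W=\R^{d+r}\supset V$. Copy the two halves of $x\in V$ into the new channels by
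\[
a(x)=\sum_{i=1}^rx^ie_{d+i},\qquad b(x)=\sum_{i=1}^{d-r}x^{r+i}e_{d+i}.
\]

\begin{definition}
A \emph{tag} is a family $\chi(x)$, $x\in V$, of closed piecewise linear paths in $W$ with a fixed number of segments, whose increments are affine in $x$. The \emph{two-sided visibility transformation} with tag $\chi$ is
\[
\gamma_\chi(X)=\langle b\rangle*X*\langle a-b\rangle*\chi(X_0),\qquad a=a(X_0),\quad b=b(X_0).
\]
\end{definition}

The visibility transformation draws $X$ on a plane at height $1$. Here it is drawn at height $b$, and the path then moves to height $a$.

\begin{theorem}\label{thm:twosided}
Let $d\ge3$. Every tag satisfies $\E_p(\gamma_\chi)+\Pi_p=\F_p$ for all $p$. There is a tag, depending only on $d$, such that
\[
\E_p(\gamma_\chi)=\F_p\qquad\text{for all }p\ge3 .
\]
\end{theorem}

So one transformation with $\lceil3d/2\rceil$ channels makes level and order coincide from $p=3$ onwards. For $d\ge4$ the range of $p$ cannot be extended, because $\dim\F_1=1+2d$ and $\dim\F_2=1+5d(d+1)/2$ exceed the numbers of available signature terms.

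\subsection{The lower bound}

The next theorem shows that no channel can be spared, even when the path itself may be distorted nonlinearly.

\begin{theorem}\label{thm:lower}
Let $p\ge3$ and $m<3d/2$. If $d\ge10$, then
\[
N_d(m,p)\ge p+1 .
\]
The same holds for $d\ge4$ when $p$ is odd, and for $d\ge5$ when $m\le d+1$.
\end{theorem}

The proof only uses the features with $\deg f\le1$. It also shows that for large $d$ the saving in Theorem \ref{thm:twosided} requires both ends of the path.

\begin{corollary}\label{cor:onesided}
Let $d\ge10$ and $p\ge3$. Suppose that a local transformation has no suffix and that its prefix depends only on $X_0$. If $\F_p\subset\E_p(\Gamma)$, then $m>2d-\sqrt{6d}$.
\end{corollary}

This is sharp to leading order, since a straight prefix that copies $X_0$ into $d$ new channels gives $\E_p=\F_p$.

\subsection{Transformations with many channels}

Beyond $3d/2$, additional channels bring no gain until their number is quadratic in $d$, and they can never do better than halve the level.

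\begin{theorem}\label{thm:widelower}
Let $\Gamma$ be a local transformation with $m$ channels and let $p\ge3$. Then $N$ is at least the value in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|}
\hline
 & if $\F_p\subset\E_N(\Gamma)$ & if $S(X)^K\in\E_N(\Gamma)$ for all $|K|\le p$\\
\hline
$m<\ell_2$ & $p$ & $2\lfloor p/2\rfloor$\\
$m<\ell_2+\ell_3$ & $\lfloor(2p+1)/3\rfloor$ & $\lfloor2p/3\rfloor$\\
any $m$ & $\lceil p/2\rceil$ & $\lfloor p/2\rfloor$\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}\label{thm:wideupper}
There are local transformations, independent of $p$, for which $\F_p\subset\E_N$ holds with
\begin{enumerate}
\item[(i)] $m=\ell_2+4d$ and some $N<p+2-p/(d+2)$;
\item[(ii)] $m=5d(d+1)/2$ and $N=\lfloor(2p+1)/3\rfloor$;
\item[(iii)] $m=\ell_3+5d(d+1)/2$ and $N=\lceil p/2\rceil$.
\end{enumerate}
\end{theorem}

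Equation \eqref{eq:vis} and Theorems \ref{thm:twosided}--\ref{thm:wideupper} together give the following values.

\begin{corollary}\label{cor:main}
For $d\ge10$ and $p\ge3$,
\[
N_d(m,p)=
\begin{cases}
p+1, & d<m<3d/2,\\
p, & 3d/2\le m<\ell_2,\\
\lfloor(2p+1)/3\rfloor, & 5d(d+1)/2\le m<\ell_2+\ell_3,\\
\lceil p/2\rceil, & m\ge\ell_3+5d(d+1)/2 .
\end{cases}
\]
\end{corollary}

By Theorem \ref{thm:wideupper}(i), for $p\ge2d+4$ the optimal level first falls below $p$ at $m=d^2/2+O(d)$. For large $p$ it first falls below $\lfloor(2p+1)/3\rfloor$ at $m=d^3/3+O(d^2)$.

\subsection{The transformation for streamed data}

For a stream $\mathbf x_1,\dots,\mathbf x_n$ in $\R^d$, regard $a=a(\mathbf x_1)$ and $b=b(\mathbf x_1)$ as vectors in $\R^r$. The two-sided visibility transformation is the piecewise linear interpolation of
\[
(\mathbf x_1,0),\ (\mathbf x_1,b),\ (\mathbf x_2,b),\ \dots,\ (\mathbf x_n,b),\ (\mathbf x_n,a),
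\]
followed by the tag. Apart from the tag it adds two observations, as the visibility transformation does. The number of points in our tag is independent of $n$ and $p$, but we have not tried to make it small. By the first part of Theorem \ref{thm:twosided}, one may instead omit the tag and supply the monomials in $\mathbf x_1$ as static features.

\section{Applications}\label{sec:app}

\subsection{Learned, lead-lag and time augmentations}

The inclusion $\F_p\subset\E_N$ is a finite list of linear identities, and these survive limits. Signatures converge when paths converge uniformly with bounded length \cite{FV}. The lower bounds therefore extend to several transformations of streams, provided that one linear read-out serves all sampling rates. Under refinement of the sampling, the lead-lag transform tends to $(X,X)$, and a smooth map $\Phi$ applied to a sliding window of fixed size tends to $\Phi(X,\dots,X)$. For a smooth time-dependent map $\Phi(t,X_t)$, let the path move during $[0,\varepsilon]$ and rest afterwards. As $\varepsilon\to0$ the output tends, up to parametrisation, to $\Phi(0,X)$ followed by the suffix $t\mapsto\Phi(t,X_1)$. All these limits are local.

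In particular, consider a smooth network placed before the signature as in \cite{DST}, acting pointwise or on a fixed window. It can move selected terms to low levels. By Theorem \ref{thm:widelower}, however, with fewer than $d(d-1)/2$ outputs it cannot make the whole signature up to level $p$ linear at level $p-2$.

\subsection{Feature counts for skeleton data}

Table \ref{tab:count} takes $20$ joints in three dimensions, so that $d=60$, and features of order at most $3$. The two-sided transformation shortens the signature about nineteen-fold and comes within $26\%$ of the number of independent features. These are nominal lengths. Many entries of the visibility signature are zero or repeated, and for fixed $d$ and large $p$ it is the shorter of the two.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Signature lengths for $d=60$ and $p=3$, without the constant term.}\label{tab:count}
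\begin{tabular}{|c||c|c|r|}
\hline
\bf Method & \bf Channels & \bf Level & \bf Length\\
\hline
Visibility \cite{WNLH} & 61 & 4 & 14,076,604\\
Two-sided visibility & 90 & 3 & 737,190\\
\hline
$\dim\F_3-1$ & & & 588,770\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For $d\ge10$ and $p\ge3$, the level of the visibility transformation is optimal among local transformations with fewer than $3d/2$ channels, and a two-sided version removes the extra level at exactly that threshold. We have not settled the threshold for $d\le3$, nor for even $p$ with $4\le d\le9$. The exact optimal level also remains open in the two windows of width $O(d^2)$ between the last three ranges of Corollary \ref{cor:main}.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{thm:twosided}]
Call the letters $1,\dots,d$ \emph{old} and the letters $d+1,\dots,d+r$ \emph{new}. We have
\[
S(\gamma_\chi(X))=\exp(b)\,S(X)\,H,\qquad H=\exp(a-b)\,S(\chi(X_0)).
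\]

\emph{Step 1: arbitrary tags.} The level $n$ coefficients of $\exp(b)$ and $H$ lie in $\Pi_n$, so $\E_p\subset\F_p$. Let $K$ be a nonempty word of old letters, and let $I,J$ be words of new letters with $|I|+|K|+|J|\le p$. The coefficient of $(I,K,J)$ is $\exp(b)^IS(X)^KH^J$ plus features $f(X_0)S(X)^{K'}$ of order at most $p$ with $|K'|<|K|$. Sum over all permutations of $I$ and of $J$. Since the tag is closed, the shuffle identity turns the first term into
\[
\prod_{i\in I}b^i\,\prod_{j\in J}(a-b)^j\;S(X)^K .
\]
The coordinates of $b$ and $a-b$ span the linear forms in $X_0$. Induction on $|K|$ now gives $\F_p=\E_p+\Pi_p$.

\emph{Step 2: a criterion for $\Pi_n\subset\E_n$, where $n\ge3$.} If two paths have signatures $1+l+\cdots$ and $1+l'+\cdots$, with $l,l'$ homogeneous and the dots denoting higher levels, then their group commutator has signature $1+[l,l']+\cdots$. Iterate this on $n$ segments parallel to the axes, each with an increment that is constant or a coordinate of $x$, and concatenate the resulting loops. For any $f_\nu\in\Pi_n$ and $l_\nu\in L_n(W)$ we obtain a tag with $S(\chi(x))=1+\sum_\nu f_\nu(x)l_\nu$ up to level $n$. For this tag,
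\begin{equation}\label{eq:tag}
S(\gamma_\chi(X))=\exp(b)S(X)\exp(a-b)+\sum_\nu f_\nu(X_0)\,l_\nu\qquad\text{in }T^{\le n}(W).
\end{equation}
Call a linear functional on $W^{\otimes n}$ \emph{free} if its value on $\exp(b)S(X)\exp(a-b)$ belongs to $\Pi_n$. Suppose that $M$ free functionals are linearly independent on $L_n(W)$, and take the $l_\nu$ dual to them. By \eqref{eq:tag}, we can choose the $f_\nu$ so that $\E_n$ contains any $M$ prescribed elements of $\Pi_n$. The space $\E_n$ also contains the polynomials of degree at most $n$ in $a$, because $a$ is the increment in the new channels. So a tag with $\Pi_n\subset\E_n$ exists as soon as
\begin{equation}\label{eq:need}
M\ge\binom{d+n}n-\binom{r+n}n .
\end{equation}
Note that the coefficient of a word is free if a new letter stands between two old letters in it, since its value is then zero.

\emph{Step 3: the case $n=3$.} Let $i,j$ be old letters and $\zeta,\zeta'$ new letters. The following functionals are free.
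\begin{itemize}
\item The coefficients of $(i,\zeta,j)$ with $i\le j$. Up to nonzero factors they are dual to the brackets $[e_i,[e_j,e_\zeta]]$ with $i\le j$.
\item The differences of the coefficients of $(\zeta,\zeta',i)$ and $(\zeta',\zeta,i)$ with $\zeta<\zeta'$, whose values vanish because $\exp(b)$ is symmetric. Up to a factor they are dual to the brackets $[[e_\zeta,e_{\zeta'}],e_i]$.
\item The coefficients of words of new letters. Their restrictions to $L_3(W)$ span a space of dimension $(r^3-r)/3$.
\end{itemize}
The three families involve different numbers of new letters, so we may take
\[
M=r\binom{d+1}2+d\binom r2+\frac{r^3-r}3 .
\]
The left side of \eqref{eq:need} minus the right side is $(13r^3-18r^2-13r)/6$ for $d=2r$, and $(13r^3-21r^2+8r+6)/6$ for $d=2r-1$. Both are positive for $r\ge2$.

\emph{Step 4: the cases $n=4,5$.} Take the words $(i,w_2,\dots,w_n)$ in which $i$ is old and smaller than every other letter, and some new letter precedes some old letter. Their coefficients are free. They are dual to the brackets $[\cdots[e_i,e_{w_2}],\dots,e_{w_n}]$, because the only word beginning with $i$ in such a bracket is $(i,w_2,\dots,w_n)$. For $n=4$, putting $j=d-i$, their number is
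\[
\sum_{j=1}^{d-1}(2j^2r+2jr^2).
\]
For $d=3$ this is $44\ge\binom74$. For $d\ge4$ it is at least $d^2(d-1)(7d-2)/12\ge\binom{d+4}4$. Indeed, the last inequality reads $104\ge70$ at $d=4$, and after division by $d^4$ its left side increases with $d$ while its right side decreases. For $n=5$, append to each of these words the letter $d$ or a new letter. This multiplies the count by $r+1$, whereas $\binom{d+5}5=(1+d/5)\binom{d+4}4$. So \eqref{eq:need} holds in both cases.

\emph{Step 5: one tag for all $p$.} For $n=3,4,5$ we now have tags $\chi_n$ with $\E_n=\F_n$. Dilate them and put $\chi=(\varepsilon_3\chi_3)*(\varepsilon_4\chi_4)*(\varepsilon_5\chi_5)$. Since $\E_n\subset\F_n$ for every tag, equality is a maximal rank condition on a matrix whose entries are polynomials in $\varepsilon\in\R^3$. For each $n$ it holds at a unit vector, hence off the zero set of a nonzero polynomial. Some $\varepsilon$ therefore works for all three values of $n$. For $p\ge6$, the space $\Pi_p$ is spanned by products of elements of $\Pi_3$ and $\Pi_{p-3}$. Thus $\Pi_p\subset\E_p$ by induction and the shuffle identity, and Step 1 gives $\E_p=\F_p$.
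\end{proof}

The lower bounds need some notation and two lemmas. Let $\Gamma$ be local with $\F_p\subset\E_N(\Gamma)$, and put $A=T^{\le N}(W)$ and $B=T^{\le p}(V)$. There are linear maps $\Lambda:A\to B$ and $\Lambda':A\to V\otimes T^{\le p-1}(V)$ such that, for every path,
\begin{equation}\label{eq:decode}
\Lambda\big(S(\Gamma(X))\big)=S(X),\qquad\Lambda'\big(S(\Gamma(X))\big)=X_0\otimes S(X).
\end{equation}
Write $\Sigma(X)=S(X^\omega)$. Let $P\subset W$ be the span of the integrals $\int_\gamma\omega$ over loops $\gamma$ based at $0$. Conjugating by a segment shows that every base point gives the same space.

For $v\in V$, let $\nabla_v=\partial_v+\omega(v)$ act on smooth $T(W)$-valued functions of $z\in V$, the second term by left multiplication. Extend $v\mapsto\nabla_v$ to an algebra homomorphism $\tau\mapsto\nabla_\tau$ on $T(V)$, and set $\rho_z(\tau)=(\nabla_\tau1)(z)$. For $\theta\in L_2(V)\oplus L_3(V)$ the operator $\nabla_\theta$ is left multiplication by $\rho(\theta)$, where
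\begin{align}
\rho([u,v])&=\partial_u\omega(v)-\partial_v\omega(u)+[\omega(u),\omega(v)],\label{eq:rho2}\\
\rho([w,\beta])&=\partial_w\rho(\beta)+[\omega(w),\rho(\beta)],\qquad\beta\in L_2(V).\label{eq:rho3}
\end{align}
These are the curvature of $\omega$ and its covariant derivative. They are Lie elements and have no constant term. A \emph{loop product} is a nonzero product $\tau=\theta_1\cdots\theta_j$ of $j\ge1$ elements of $L_2(V)\oplus L_3(V)$. It satisfies $\rho_z(\tau)=\rho_z(\theta_1)\cdots\rho_z(\theta_j)$. Its \emph{degree} is its highest nonzero level.

\begin{lemma}\label{lem:loop}
Let $\alpha$ be a path from $x$ to $z$ and $\alpha'$ a path from $z$ to $y$. Put $G=S(g(x,y))\Sigma(\alpha)$ and $H=\Sigma(\alpha')S(h(x,y))$. For every loop product $\tau$,
\[
\Lambda\big(G\rho_z(\tau)H\big)=S(\alpha)\,\tau\,S(\alpha'),\qquad
\Lambda'\big(G\rho_z(\tau)H\big)=x\otimes S(\alpha)\,\tau\,S(\alpha').
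\]
The first identity requires only the existence of $\Lambda$. Moreover, the first level of $\rho_z(\theta)$ lies in $P$ for every $\theta\in L_2(V)\oplus L_3(V)$.
\end{lemma}

\begin{proof}
Let $R_z\subset A\times B$ be the span of the pairs $(\Sigma(\gamma),S(\gamma))$ over loops $\gamma$ at $z$. It is a unital subalgebra by Chen's identity, and it is closed because it has finite dimension.

The parallelogram with sides $\varepsilon u,\varepsilon v$ gives the pair $1+\varepsilon^2(\rho_z([u,v]),[u,v])+O(\varepsilon^3)$. Hence $(\rho_z(\beta),\beta)\in R_z$ for all $\beta\in L_2(V)$ and all $z$. Conjugating loops by the segment $\delta$ from $z$ to $z+\varepsilon w$ shows that
\[
\big(\Sigma(\delta)\rho_{z+\varepsilon w}(\beta)\Sigma(\delta)^{-1},\ \exp(\varepsilon w)\beta\exp(-\varepsilon w)\big)\in R_z .
\]
By \eqref{eq:rho3}, the derivative at $\varepsilon=0$ is $(\rho_z([w,\beta]),[w,\beta])$. Taking sums and products, we get $(\rho_z(\tau),\tau)\in R_z$ for every loop product. Apply \eqref{eq:decode} to the paths $\alpha*\gamma*\alpha'$ and take linear combinations over $\gamma$ to obtain both identities. The last assertion holds because the first level of $\Sigma(\gamma)$ is $\int_\gamma\omega$.
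\end{proof}

\begin{lemma}\label{lem:commute}
If $\tau$ is a homogeneous loop product and $u\tau=\tau v$ with $u,v\in V$, then $u=v=0$.
\end{lemma}

\begin{proof}
Otherwise $u$ and $v$ are both nonzero. Contracting the last tensor factor with a functional equal to $1$ on $v$ gives $\tau=u\tau_1$, and then $u\tau_1=\tau_1v$. Repeating this shows that $\tau$ is a nonzero multiple of a power of $u$. But a loop product has image zero in the symmetric algebra.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $\F_p\subset\E_p(\Gamma)$, and use the notation above with $N=p$. Put $r=m-d$, so that $2r<d$. We shall find a translation of a cluster of loops that the transformed signature cannot distinguish from a change of endpoints.

\emph{Step 1: admissible products.} Call a loop product $\tau$ \emph{admissible} if its degree is at most $p-1$ and $\rho_0(\tau)$ has no term below level $p-1$. For $d\ge4$ we have
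\begin{equation}\label{eq:dims}
m<\ell_2,\qquad \frac{m(m+1)}2<\ell_2+\ell_3 ,
\end{equation}
the second because $9d^2/8+3d/4<\ell_2+\ell_3$. So there is a nonzero $\beta\in L_2(V)$ for which level one of $\rho_0(\beta)$ vanishes. Since $W\oplus L_2(W)$ has dimension $m(m+1)/2$, there is also a nonzero $\theta\in L_2(V)\oplus L_3(V)$ for which levels one and two of $\rho_0(\theta)$ vanish. Then $\beta^{(p-1)/2}$ is admissible for odd $p$, and $\theta\beta^{(p-4)/2}$ for even $p$.

Every admissible $\tau$ is homogeneous of degree $p-1$. Indeed $\rho_0(\tau\beta)=0$ in $A$, so $\tau\beta=0$ in $B$ by Lemma \ref{lem:loop}, and thus $\tau$ has no term below level $p-1$.

\emph{Step 2: the space occupied by the endpoints.} Take $z=0$ in Lemma \ref{lem:loop}, and let $G_1,H_1\in W$ be the first levels of $G,H$. Let $\widetilde U\subset W\oplus W\oplus V\oplus V$ be spanned by the differences of the vectors $(G_1,H_1,x,y)$ as $\alpha$ and $\alpha'$ vary, with $x$ and $y$ arbitrary. If $\tau$ is admissible and $\rho=\rho_0(\tau)$, then
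\[
G\rho H=\rho+G_1\rho+\rho H_1\ \text{ in }A,\qquad S(\alpha)\tau S(\alpha')=\tau-x\tau+\tau y\ \text{ in }B.
\]
Consequently, for all $(c,c',x,y)\in\widetilde U$,
\begin{equation}\label{eq:ends}
\Lambda(c\rho+\rho c')=-x\tau+\tau y,\qquad\Lambda'(c\rho+\rho c')=x\otimes\tau .
\end{equation}
By \eqref{eq:ends} and Lemma \ref{lem:commute}, the projection of $\widetilde U$ to $W\oplus W$ is injective. Call its image $U$. The projection of $\widetilde U$ to $V\oplus V$ is onto. Its kernel contains $P\oplus P$, as one sees by adding loops at $0$ to $\alpha$ and $\alpha'$. With $s=\dim P$ we obtain
\[
\dim U\ge2d+2s,\qquad\text{and hence}\qquad s\le r .
\]

The map $\omega_0$ is injective. For if $\omega_0v=0$ with $v\ne0$, then $w\mapsto\rho_0([v,w])$ takes values in $P$. Since $d-s\ge d-r\ge2$, it vanishes at some $w$ independent of $v$. Lemma \ref{lem:loop} would then give $[v,w]=0$, which is false.

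\emph{Step 3: the direction of translation.} The space
\[
U_0=\{u\in V:(\omega_0u,-\omega_0u)\in U\}
\]
has dimension at least $d-2r+2s>0$, and it is all of $V$ if $s=r$. For nonzero $u\in U_0$ put
\[
D=\{v\in V:(\partial_u\omega)_0v\in\omega_0V\},\qquad k=\dim D\ge d-r\ge r+1 .
\]
We claim that $u$ can be chosen with $k\ge s+2$. This is automatic unless $s=r$ and $d=2r+1$. In that case $U_0=V$ and $r\ge2$. For $\lambda$ in the $r$-dimensional annihilator of $\omega_0V$, consider the bilinear form $(u,v)\mapsto\lambda((\partial_u\omega)_0v)$. As $d$ is odd, its determinant is an odd continuous function of $\lambda$, so it vanishes at some $\lambda\ne0$. Take $u\neq0$ in the left kernel of that form. Then $(\partial_u\omega)_0$ has rank at most $r-1$ modulo $\omega_0V$, so $k\ge d-r+1=s+2$.

Fix such a $u$. We shall need
\begin{equation}\label{eq:counts}
k(k-1)>4s,\qquad\text{and, for even }p,\qquad k^3-k>6(kr+s).
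\end{equation}
The first inequality follows from $(s+2)(s+1)>4s$. If $d\ge10$, then $k>d/2$ gives $k\ge6$, and $6(kr+s)\le6(k^2-2)<k^3-k$. If $d\ge5$ and $r\le1$, then $k\ge4$ and $6(kr+s)\le6(k+1)<k^3-k$.

\emph{Step 4: loops whose curvature is stationary along $u$.} We construct, for small $t$, a smooth curve $\beta(t)\in L_2(V)$ and, when $p$ is even, a smooth curve $\theta(t)\in L_2(V)\oplus L_3(V)$. Both will be nonzero at $t=0$ and will satisfy
\begin{equation}\label{eq:stationary}
\rho_{tu}(\beta(t))=\xi_2+O(t^2),\qquad\rho_{tu}(\theta(t))=\xi_3+O(t^2),
\end{equation}
with constants $\xi_n\in W^{\otimes n}$.

Define $C:D\to V$ by $\omega_0C=-(\partial_u\omega)_0|_D$. Put $\iota_t=\mathrm{id}+tC:D\to V$ and $\phi_t=\omega_{tu}\iota_t:D\to W$, so that $\phi_t=\phi_0+O(t^2)$. Let linear maps act on tensors factor by factor.

For $\sigma\in L_2(D)$, equation \eqref{eq:rho2} shows that $\rho_{tu}(\iota_t\sigma)$ is $\phi_t\sigma$ plus a vector in $P$. Requiring this vector to be $O(t^2)$ imposes $2s$ linear conditions on $\sigma$. By \eqref{eq:counts} there is a nonzero solution, and we take $\beta(t)=\iota_t\sigma$.

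Now let $\sigma\in L_3(D)$. By \eqref{eq:rho2} and \eqref{eq:rho3}, the third level of $\rho_{tu}(\iota_t\sigma)$ is $\phi_t\sigma$. Its second level lies in $[W,\phi_tD]$, because each bracket occurring there has one undifferentiated entry. Fix a complement $Z$ of $\omega_0V$ in $W$. For small $t$ we have $W=\omega_{tu}V\oplus Z$, and therefore
\[
[W,\phi_tD]\subset\omega_{tu}L_2(V)\oplus[Z,\phi_tD].
\]
Both summands have bases that are smooth in $t$, and the second has dimension $kr$. Write the component of the second level in the first summand as $\omega_{tu}\eta(t)$, where $\eta(t)\in L_2(V)$ is smooth in $t$ and linear in $\sigma$. Put $\theta(t)=\iota_t\sigma-\eta(t)$. Then
\[
\rho_{tu}(\theta(t))-\phi_t\sigma\in P\oplus[Z,\phi_tD].
\]
Requiring the $s+kr$ coordinates of this element to be $O(t^2)$ imposes $2(s+kr)$ linear conditions on $\sigma$. Since $\dim L_3(D)=(k^3-k)/3$, there is a nonzero solution by \eqref{eq:counts}. The third level of $\theta(0)$ is $\sigma\ne0$. This proves \eqref{eq:stationary}.

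\emph{Step 5: the contradiction.} Let $\tau(t)=\beta(t)^{(p-1)/2}$ for odd $p$, and $\tau(t)=\theta(t)\beta(t)^{(p-4)/2}$ for even $p$. Its degree is at most $p-1$. The product $\tau=\tau(0)$ is admissible, and $\rho_{tu}(\tau(t))=\rho+O(t^2)$ with $\rho=\rho_0(\tau)$.

Apply Lemma \ref{lem:loop} to $\tau(t)$ with $x=y=0$, $z=tu$ and straight paths $\alpha,\alpha'$. Put $c=\omega_0u$, so that $\Sigma(\alpha)=1+tc+O(t^2)$ and $\Sigma(\alpha')=1-tc+O(t^2)$. Since $c\rho-\rho c$ lies in the top level of $A$, the prefix and suffix do not change it. Differentiation at $t=0$ therefore gives
\[
\Lambda(c\rho-\rho c)=\tau'(0)+u\tau-\tau u,\qquad\Lambda'(c\rho-\rho c)=0 .
\]
As $u\in U_0$, there are $x,y$ with $(c,-c,x,y)\in\widetilde U$. Compare with \eqref{eq:ends}. The values of $\Lambda'$ give $x=0$. Since $\tau'(0)$ has no term at level $p$, the values of $\Lambda$ at that level give $u\tau=\tau(u+y)$. Lemma \ref{lem:commute} forces $u=0$, a contradiction.
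\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:onesided}]
Suppose that $\kappa:=2d-m=d-r\ge\sqrt{6d}$. Then \eqref{eq:dims} holds and $d-r\ge2$, so Steps 1 and 2 of the preceding proof apply. Now $(G_1,x)$ depends only on $\alpha$, and $(H_1,y)$ only on $\alpha'$. Hence $U=U_1\oplus U_2$, with $\dim U_1\ge d$. The space $U_2$ contains $\int\omega$ along every segment starting at $0$, so it contains $\omega_0V$. As $m<2d$, some $u\ne0$ has $\omega_0u\in U_1$, and this $u$ belongs to $U_0$. The corresponding space $D$ has dimension $k\ge\kappa$, so $k(k-1)\ge6d-\kappa>6r$. Since $s\le r$, both inequalities in \eqref{eq:counts} follow. Steps 4 and 5 give the contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:widelower}]
In the three rows let $j(q)$ be $2\lfloor q/2\rfloor$, $\lfloor2q/3\rfloor$ and $\lfloor q/2\rfloor$ respectively. For every $q\ge2$ there is a loop product $\tau$ of degree at most $q$ such that $\rho_0(\tau)$ has no term below level $j(q)$. In the third row take $\beta^{\lfloor q/2\rfloor}$ with any nonzero $\beta\in L_2(V)$. In the first row do the same, choosing $\beta$ so that level one of $\rho_0(\beta)$ vanishes. In the second row choose a nonzero $\theta\in L_2(V)\oplus L_3(V)$ so that level one of $\rho_0(\theta)$ vanishes, and take $\theta^{\lfloor q/3\rfloor}$, multiplied by any nonzero $\beta\in L_2(V)$ if $q\equiv2\pmod3$.

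Take $q=p$. By the first identity of Lemma \ref{lem:loop}, $\rho_0(\tau)\ne0$ in $A$. Thus $N\ge j(p)$, which proves the last column.

Now assume $\F_p\subset\E_N(\Gamma)$, and take $q=p-1$, $y=z=0$ and $\alpha'$ constant. If $N\le j(p-1)$, then $G\rho_0(\tau)H=\rho_0(\tau)$ in $A$ for every $x$. But $\Lambda'$ maps this element to $x\otimes S(\alpha)\tau$, which vanishes exactly when $x=0$. Hence $N\ge\max\{j(p),j(p-1)+1\}$, which is the middle column.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wideupper}]
A one-form has \emph{weight} $n$ if its coefficients are homogeneous polynomials of degree $n-1$. Put $A_{ij}=x^i\dd x^j-x^j\dd x^i$. We claim that $\F_p$ lies in the span of the functions
\begin{equation}\label{eq:normal}
\varphi(X_0,X_1)\int_X\eta_1\cdots\eta_k,\qquad \deg\varphi+n_1+\dots+n_k\le p,\quad k\ge0 ,
\end{equation}
where the integral is iterated, $\varphi$ is a monomial, and each $\eta_\nu$ is a monomial of degree $n_\nu-2$ times some $A_{ij}$.

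The generators of $\F_p$ have the shape \eqref{eq:normal} if arbitrary forms $\eta_\nu$ of weight $n_\nu\ge1$ are allowed. For $q$ homogeneous of degree $n-1$, Euler's identity gives
\[
n\,q\,\dd x^j=\dd(qx^j)+\sum_i(\partial_iq)A_{ij}.
\]
So each form is a sum of forms of the required kind and an exact form, all of the same weight. An exact form is removed by integration by parts \cite{Chen}:
\[
\int\cdots\eta\;\dd f\;\eta'\cdots=\int\cdots\eta\,(f\eta')\cdots-\int\cdots(f\eta)\,\eta'\cdots .
\]
If $\eta'$ or $\eta$ is absent, the corresponding $f$ becomes a factor $f(X_1)$ or $f(X_0)$. This preserves the total weight and lowers $k$, so the claim follows by induction on $k$.

In each construction below, some channels integrate the listed forms. The remaining channels move only during a straight prefix, by the listed increments. Say that a function of $(X,t)$ has \emph{level at most $n$} if it is a fixed linear functional of the signature, truncated at $n$, of the prefix followed by $X^\omega|_{[0,t]}$. By the shuffle identity, levels are subadditive under products. Integration against a listed form raises the level by at most one, because the prefix does not move in that channel. So a form $f\eta$, with $\eta$ listed, adds at most one more than the level of $f(X_t)$ to the level of \eqref{eq:normal}. Call this its \emph{cost}.

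(i) List the forms $A_{ij}$ with $i<j$, $\dd x^i$ and $\dd((x^i)^2)$, and the increments $X_0^i$ and $(X_0^i)^2$. These are $\ell_2+4d$ channels, and $X_t^i$ and $(X_t^i)^2$ have level one. A monomial of degree $n$ in $j$ variables is a product of at most $\min\{n,(n+j)/2\}$ variables and squares. With $\mu=(d+1)/(d+2)$, a form of weight $n$ in \eqref{eq:normal} therefore costs at most $\min\{n-1,(n+d)/2\}\le\mu n$. A monomial $\varphi$ of degree $n$ has level at most $\min\{n,n/2+d\}<\mu n+2$. The total is less than $\mu p+2$.

(ii) List the forms $A_{ij}$ with $i<j$ and $\dd q$, and the increments $q(X_0)$ and $X_0^iX_1^j$ for all $i,j$, where $q$ runs over the monomials of degree one or two. These are $\ell_2+d(d+3)+d^2=5d(d+1)/2$ channels. Polynomials of degree at most two in $X_t$ have level at most one, and at $t=1$ so do those in $(X_0,X_1)$. A form of weight $n\ge2$ in \eqref{eq:normal} costs at most $\lceil n/2\rceil\le2n/3$. A monomial $\varphi$ of degree $n$ has level at most $\lceil n/2\rceil\le(2n+1)/3$. The total is at most $(2p+1)/3$.

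(iii) Add to the list in (ii) a basis of the span of the forms $x^kA_{ij}$. In view of the relations $x^kA_{ij}+x^iA_{jk}+x^jA_{ki}=0$, this takes at most $d\ell_2-\binom d3=\ell_3$ channels. A form of weight $2$ costs one, and a form of weight $n\ge3$ now costs at most $1+\lceil(n-3)/2\rceil=\lfloor n/2\rfloor$. The total is at most $(p+1)/2$.
\end{proof}

\end{document}
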